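# Learning Bayes-Optimal Exploration from One's Own Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model that predicts rewards can guide exploration in a recurring bandit problem. Existing guarantees measure its loss on complete reward sequences, which a deployed system never collects, and they deteriorate with the horizon. We prove that the loss on the system's own logs suffices, even when the benchmark is the Bayes-optimal policy. Suppose that $K$ new articles are offered to $T$ users on each of $N$ days, and that an arbitrary sequence model has total excess log loss $L$ on the rewards actually observed. We give an algorithm with regret $\tilde O(K\sqrt{NTL})$ against the policy that knows every article's true prior and plans optimally. The dependence on $N$, $T$ and $L$ is optimal. When the length of a day is geometric, an explicit randomized index rule achieves $\tilde O(\sqrt{KNTL})$, which is optimal in all four parameters.

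## 1 Introduction

A recommender that receives new articles every morning faces a new bandit problem every day. *Informed Exploration via Generative Modeling* (Anonymous; hereafter IEGM) trains an autoregressive model to predict an article's rewards from its text, then explores by generating the missing rewards. If the model's excess log loss is $\delta$ per reward, the resulting algorithm, PS-AR, has per-user regret at most
$$\sqrt{K\log K/(2T)}+\sqrt{KT\delta/2}.$$

This leaves three gaps. First, $\delta$ is measured on all $T$ rewards of every article, whereas a real log contains only what the system chose to show. IEGM leaves open how much data is needed and how it should be collected. Second, the penalty grows with $T$. Third, the leading term is attainable with no model at all. The most a model can offer is the performance of the Bayes-optimal policy, so that is the benchmark we use.

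Our contributions are as follows.

1. **Reduction.** If the excess loss on the algorithm's own logs is $\delta$ per reward, its per-user regret against the Bayes-optimal policy is $\tilde O(K\sqrt\delta)$ (Theorem 1). The horizon enters only through logarithms. The texts may be adversarial, the priors are arbitrary, and the model need not be exchangeable.
2. **Data.** With a well-specified class $\Theta$ of models, $\tilde O(K^2\log|\Theta|/\varepsilon^2)$ self-collected interactions in total suffice for per-user regret $\varepsilon$ (Corollary 1).
3. **Algorithm.** For days of geometric length, a Gittins index with a random overdraft attains $\tilde O(\sqrt{K\delta})$ (Theorem 2). Proposition 2 gives a matching lower bound.

## 2 Problem Formulation

**Daily Problem.** Let $2\le K\le T$. Rewards lie in a finite subset of $[0,1]$, whose size enters no bound. A *day law* $p$ draws a latent reward distribution for each article, independently across articles and from arbitrary priors. Given these distributions, rewards are independent draws from them. This is the mixture model in equation (1) of IEGM. Write $\mathcal P$ for the set of day laws, $\mu_a$ for the latent mean of article $a$, and $\mu^*=\max_a\mu_a$.

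A policy $\pi$ adaptively recommends $A_t$ and observes $R_t$ for $t=1,\dots,T$. Its log has law $p^\pi$ and its expected total reward is $V(\pi,p)$. The Bayes-optimal value is $V^*(p)=\max_\pi V(\pi,p)$.

**Repeated Interaction.** On day $d\le N$, nature chooses article texts and a law $p_d\in\mathcal P$, possibly depending on earlier days. The learner sees only the texts and chooses $\pi_d$. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{d}\big[V^*(p_d)-V(\pi_d,p_d)\big].$$

**Sequence Model.** Each morning the learner holds a model $q_d$, built in any way from the texts and earlier logs. It assigns positive probabilities to the next reward, given today's log and the chosen article. Its excess loss on the logged rewards is
$$\mathcal L=\mathbb E\sum_{d,t}\log\frac{p_d(R_t\mid \text{log so far},A_t)}{q_d(R_t\mid\text{log so far},A_t)}=\mathbb E\sum_d \mathrm{KL}\big(p_d^{\pi_d}\,\|\,q_d^{\pi_d}\big).$$
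A model is *article-wise* if it uses today's log only through the chosen article's own rewards. The models in IEGM are of this kind.

**Geometric Days.** In this variant, the day ends independently after each user with probability $1/T$. Equivalently, rewards and losses are discounted by $\beta=1-1/T$.

**Notation.** Put $\ell=\log(KTN)$. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $x\le C\ell^Cy$ for an absolute constant $C$. The confidence radius after $n$ observations is $r_n=C_0\sqrt{\ell/(n+1)}$, with $C_0$ a large absolute constant.

## 3 Exploration Driven by Prediction Loss

### 3.1 Key Insights

**(1) The model must be tested.** Suppose the model correctly describes article 1 as a fair coin, and is sure that article 2 pays 0 when it always pays 1. PS-AR, breaking ties toward article 1, never shows article 2. Its logs show no excess loss, yet it loses $T/2$ every day.

**(2) Optimal exploration has small fluctuations.** Total reward varies on the scale $T$, so a direct change of measure costs a factor $T$. We show that a Bayes-optimal policy satisfies $\mathbb E\sum_t(\mu^*-\mu_{A_t})^2\lesssim K$. After subtracting a suitable baseline, the relevant scale becomes $\sqrt{KT}$.

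**(3) Policies read prefixes.** Arrange each article's rewards in the order in which they would be observed. Every policy then reads a prefix of each row. This lets us compare the data collected by different policies, although there are exponentially many possible logs.

### 3.2 Our Algorithms

Both algorithms take a daily exploration budget $B\ge 1/N$.

**Algorithm 1 (fixed days).** Given today's model $q$, play a randomized policy attaining
$$\min_\pi\ \sup_{p\in\mathcal P}\ \big\{V^*(p)-V(\pi,p)-\gamma\,\mathrm{KL}(p^\pi\|q^\pi)\big\},\tag{1}$$
where $\gamma=\tilde O(K^2T/B)$ is the coefficient of $I(\pi)$ in Proposition 1 below.

This is the estimation-to-decisions rule of Foster et al. (2021), with a whole day as one decision. Our contribution is the bound on the value of (1).

**Algorithm 2 (overdraft index; geometric days, article-wise model).** Put $b=B/K$ and $M=\lceil T/b\rceil$. Do the following separately for each article, writing $x_n$ for its first $n$ rewards.

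1. Maintain nested intervals. Start with $J(x_0)=[0,1]$. Obtain $J(x_n)$ by projecting the interval of radius $r_n$ around the empirical mean onto $J(x_{n-1})$. Let $m(x)$ be the model's predicted mean reward, projected onto $J(x)$.
2. For each price $\lambda\in\{0,1/M,\dots,1\}$, take the bounded solution of the stopping problem
$$Q(x)=m(x)-\lambda+\beta\sum_r q(r\mid x)\,u(xr),\qquad u(x)=Q(x)^+.$$
Call $g_\lambda(x)=(-Q(x))^+$ the *shortfall*. It is nondecreasing in $\lambda$, and $g_0=0$.
3. In the morning, draw an independent *overdraft* $\xi=b/U$, with $U$ uniform on $(0,1)$.
4. After $n$ rewards, bid the largest price with $\sum_{i\le n}g_\lambda(x_i)\le\xi$.

Always recommend the highest bidder, breaking ties by label.

With no overdraft, the bid is the rounded running minimum of a Gittins index. The overdraft lets an article stay in play until its predicted shortfall uses up a heavy-tailed allowance. Only one-article stopping problems have to be solved.

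## 4 Regret Bounds

**Theorem 1.** *For fixed days and any sequence model, Algorithm 1 satisfies*
$$\mathrm{Reg}\lesssim NB+\frac{K^2T}{B}\,\mathcal L.$$
*In particular, if $L\ge1$, $B=K\sqrt{TL/N}$ and $\mathcal L\le L$, then $\mathrm{Reg}\lesssim K\sqrt{NTL}$.*

The theorem rests on the following bound on the value of knowing the prior, proved in Appendix B.

**Proposition 1.** *Let $\theta\sim\nu$ index a finite family $p_\theta\in\mathcal P$, and let $B\ge1/N$. There is a policy $\pi$, depending on $\nu$ but not on $\theta$, with*
$$\mathbb E\big[V^*(p_\theta)-V(\pi,p_\theta)\big]\lesssim B+\frac{K^2T}{B}\,I(\pi),$$
*where $I(\pi)$ is the mutual information between $\theta$ and the day's log.*

*Proof of Theorem 1.* A randomized policy is a mixture of finitely many deterministic ones. The likelihood ratio of a log does not involve the policy, so the objective in (1) is bounded and linear in the mixture. By the minimax theorem, (1) equals the supremum over finitely supported $\nu$ of the minimum over $\pi$ of the $\nu$-averaged objective. Since $\mathbb E_\nu\mathrm{KL}(p_\theta^\pi\|q^\pi)\ge I(\pi)$, Proposition 1 bounds this by $\tilde O(B)$. Take $p=p_d$ and sum over days. ∎

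**Corollary 1.** *Let $\Theta$ be a finite class of text-conditioned sequence models, one of which is correct. Starting with no data, one can achieve $\mathrm{Reg}\lesssim K\sqrt{NT\log(2|\Theta|)}$.*

*Proof.* Use the Bayes mixture with weight $1/(2|\Theta|)$ on each model and weight $1/2$ on the uniform predictor. Whatever the policy, $\mathcal L\le\log(2|\Theta|)$. ∎

If no member of $\Theta$ is correct, add the best member's excess loss to this bound on $\mathcal L$.

**Theorem 2.** *For geometric days and any article-wise model, Algorithm 2 satisfies*
$$\mathrm{Reg}\lesssim NB+\frac{KT}{B}\,\mathcal L.$$
*In particular, if $L\ge1$, $B=\sqrt{KTL/N}$ and $\mathcal L\le L$, then $\mathrm{Reg}\lesssim\sqrt{KNTL}$.*

The proof is in Appendix C.

**Proposition 2.** *Let $1\le k\le N$, with days of either kind. There are $K^k$ environments and an article-wise model such that $\mathcal L\le k(1+\log K)$ for every algorithm in every one of them. Yet every algorithm has $\mathrm{Reg}=\Omega(\sqrt{KNTk})$ in at least one.*

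*Proof.* Divide the days into $k$ nearly equal topics, identified by the texts. Within a topic, the article in one unknown position is always Bernoulli$(1/2+\varepsilon)$ and the others are Bernoulli$(1/2)$. The Bayes-optimal policy knows this position.

Each topic is thus an ordinary $K$-armed bandit with $n=\Omega(NT/k)$ rounds. For geometric days this holds with constant probability, independently of the rewards. For a suitable $\varepsilon$ and independent uniform positions, each topic costs $\Omega(\sqrt{Kn})$ (Auer et al., 2002, proof of Theorem 5.1).

Let the model treat each topic–position pair as special independently with probability $1/K$, and update by Bayes' rule. It is article-wise, and it gives the truth prior mass at least $(eK)^{-k}$. ∎

**The Role of Exchangeability.** The factor $\sqrt T$ cannot come from a general argument about episodic problems. Suppose that each article paid zero on its first $T/2$ showings and then repeated a single coin flip. A day would be one pull of a Bernoulli bandit with stake $T/2$. For $N\ge K$, regret $\Omega(T\sqrt{KN})$ would then be unavoidable with $\mathcal L\le\log K$.

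## 5 Related Work

**Exploration with Sequence Models.** IEGM and Cai et al. (2024) bound regret by an offline loss on complete sequences. Their simulator bound also allows a comparison with the Bayes-optimal policy, at a per-user cost of order $\sqrt{KT\delta}$. Our loss is measured on the data that the system collects, and the factor $\sqrt T$ disappears. Mohri et al. (2026) make next-token predictors robust under full feedback by switching to a safe rule. Our proof also uses a switch, with a different trigger.

**Meta-Learning in Bandits.** Kveton et al. (2021) bound the cost of learning a Gaussian prior by a term of order $T^2\sqrt N$. Basu et al. (2021) reduce this to order $\sqrt{NT}$. That term is added to an *upper bound* on the regret of Thompson sampling, so it does not give vanishing regret against the Bayes-optimal policy. Simchowitz et al. (2021) allow general priors and prove sensitivity of order $T^2$ to total variation error for Thompson-type algorithms. We know of no earlier $\sqrt{NT}$ bound against the Bayes-optimal policy for general priors.

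**Reductions to Prediction.** Foster and Rakhlin (2020) obtain per-round regret $O(\sqrt{K\delta})$ in contextual bandits, where the benchmark does not need to explore. Theorem 2 attains the same rate against a benchmark that explores optimally, and the overdraft is modeled on their inverse-gap weighting. Liu et al. (2025) learn index policies for Pandora's box with linear features.

The minimax step is from Foster et al. (2021), and Proposition 1 is an information-ratio bound in the spirit of Russo and Van Roy (2016). Lemma 2(a) is a truncated form of Hellinger subadditivity (Jayram, 2009). Lemma 3 is a pathwise relative of coverability arguments (Xie et al., 2023). The probe is successive elimination (Even-Dar et al., 2006), and the trade-off between $B$ and $KT/B$ echoes Lattimore (2015).

## 6 Discussion

For independent articles with conditionally i.i.d. rewards, predicting one's own logs well is enough to explore almost optimally. The statistical cost depends on the total number of users, and hardly at all on how they are divided into days.

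**Limitations.** For fixed days, our upper and lower bounds differ by a factor $\sqrt K$, and Algorithm 1 is not computationally efficient. Algorithm 2 requires solving stopping problems under the model, which may be expensive for a large network. We do not treat correlated articles, user features, or finitely exchangeable sequences that are not mixtures of i.i.d. sequences.

## Appendix A: Three Lemmas

A quantity is *negligible* if enlarging the constants makes it smaller than any prescribed power of $1/(KTN)$. We omit negligible additive terms, which $B\ge1/N$ absorbs.

Write $Pf=\mathbb E_Pf$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$ and $Q(E)\le2P(E)+2H^2$. If $f$ takes values in an interval of length $w$, then
$$|Pf-Qf|\le2\,\mathrm{sd}_P(f)\,H+wH^2.\tag{2}$$
To see this, sum $f-Pf$ against $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$.

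**The Table.** Let the $n$-th pull of article $a$ return $X_{a,n}$. Let $\bar X_{a,n}$ be the mean of the first $n$ entries, with $\bar X_{a,0}=0$. The event
$$\mathcal G=\{|\bar X_{a,n}-\mu_a|\le r_n\text{ for all }a,n\}$$
fails with negligible probability on tables of polynomial size. The *gap* of $a$ is $\mu^*-\mu_a$. Maximizing reward is the same as minimizing expected total gap. If $n_t$ counts the earlier pulls of $A_t$, then always $\sum_tr_{n_t}^2\lesssim K$ and $\sum_tr_{n_t}\lesssim\sqrt{KT}$.

**The Probe.** For $\Delta\in[1/T,1]$, the procedure $\mathrm{Probe}(\Delta)$ pulls every active article once per round. After round $n$ it drops those whose empirical mean trails the leader's by more than $2r_n+2\Delta$. It stops after the first round with $r_n\le\Delta/2$, and reports the leader and its empirical mean $\hat\mu_\Delta$. It makes $\tilde O(K/\Delta^2)$ pulls.

On $\mathcal G$, the survivors of round $n$ have gap at most $4r_n+2\Delta$. It follows that:

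- dropped articles have gap above $2\Delta$, and final survivors have gap at most $4\Delta$;
- the final leader has gap at most $\Delta$, and $|\hat\mu_\Delta-\mu^*|\le\Delta/2$;
- the probe's total gap is $\tilde O(K/\Delta)$.

**Lemma 1.** *For any $p\in\mathcal P$ and horizon $T'\le T$, a Bayes-optimal policy satisfies $\mathbb E\sum_t(\mu^*-\mu_{A_t})^2\lesssim K$.*

*Proof.* Let $\pi$ be optimal, with gaps $z_t$ and expected total gap $W$. Run $\mathrm{Probe}(\Delta)$, then run $\pi$ from scratch for $T'$ steps with one change. Whenever $\pi$ requests a dropped article, pull the probe's leader instead. Feed $\pi$ a reward generated from the dropped article's posterior predictive law, given its probe data and its previously generated rewards.

Given the probe data, the articles are independent. So the requests and the survivors' means have the same joint law as if $\pi$ had been fed fresh real rewards. We may therefore compute the expected reward by making the substitutions in a genuine run of $\pi$.

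On the probe's good event, each substitution gains at least $z_t/2$, and every request with $z_t>4\Delta$ is substituted. The whole procedure thus has expected total gap at most
$$W-\tfrac12\mathbb E\sum_tz_t\mathbf 1\{z_t>4\Delta\}+\tilde O(K/\Delta).$$
Cutting it off after $T'$ pulls gives a legal policy with no larger total gap. Optimality of $\pi$ now forces $\mathbb E\sum_tz_t\mathbf 1\{z_t>4\Delta\}\lesssim K/\Delta$. Multiply by $8\Delta$ and sum over dyadic $\Delta\in[1/T,1]$. The remaining gaps contribute $O(1)$. ∎

A *reader* $\rho$ is a deterministic adaptive procedure that reveals a prefix of each row. Deterministic policies and probes are readers. So is the union of two readers, run one after the other on the same table.

Let $P,Q$ be table laws with independent rows. For each cell, consider its two conditional laws given the earlier cells in its row, defined arbitrarily on null prefixes. Let $h$ be their Hellinger distance, and let $1+y$ be the square root of their likelihood ratio $P/Q$ at the realized entry. The cell's *cost* is $h^2+y^2$. Define $\zeta(\rho)\ge0$ by
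$$\zeta(\rho)^2=\min\{1,\ \text{total cost of the cells read by }\rho\}.$$
Both $\zeta$ and $\zeta^2$ are subadditive under unions.

**Lemma 2.** *(a) $\frac1{18}\mathbb E_Q\zeta(\rho)^2\le H^2(P^\rho,Q^\rho)\le14\,\mathbb E_Q\zeta(\rho)^2$. The upper bound also holds conditionally on the outcome of another reader.*

*(b) If $G\in[0,1]$ is determined by $\rho$ and the event $E$ is determined by a reader $\rho'$, then*
$$PG-QG\lesssim\mathbb E_Q[\mathbf 1_E\,\zeta(\rho)]+\mathbb E_Q\zeta(\rho')^2+(P+Q)(G>0,E^c).$$

*Proof.* Work under $Q$ and number the cells in reading order. Given the past, $y_i$ has mean $-h_i^2/2$ and second moment at most $h_i^2$. Put $S_i=\prod_{j\le i}(1+y_j)$ and $Y_i=\sum_{j\le i}h_j^2$, with final values $S$ and $Y$. Put $D=\mathbb E\min(1,Y)$. For every reader,
$$\mathbb E(S-1)^2\le H^2=2-2\,\mathbb ES=\mathbb E\sum_iS_{i-1}h_i^2.\tag{3}$$

(a) The process $S_ie^{Y_i/2}$ is a supermartingale, so $\mathbb E[SY]\le H^2$. Hence $D\le2\,\mathbb E[SY]+Q(S<1/2)\le6H^2$. Also,
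$$\mathbb E\min\Big(1,\sum_iy_i^2\Big)\le Q(Y>1)+\mathbb E\sum_iy_i^2\mathbf 1\{Y_i\le1\}\le2D.$$
This proves the lower bound.

For the upper bound, stop at the first $k$ at which the reader halts, or $S_k>2$, or $Y_{k+1}>1$. The terms $i\le k$ of (3) total at most $2D$, so $\mathbb E(S_k-1)^2\le2D$. The other terms total at most $2\,\mathbb E[S_k;\text{stopped early}]$. Since $s\le2(s-1)^2$ for $s\ge2$, this is at most $2(4D+2D)$. Conditioning on another reader preserves the conditional laws of the unread cells, and leaves fewer cells to read. This gives the conditional version.

(b) Let $Z$ be the total cost and $Y'=\sum_i(y_i+h_i^2/2)$. The inequality $e^{x-x^2}\le1+x+x^2$ gives $\mathbb E\exp(sY'-2s^2Z)\le1$ for all real $s$ (compare Delyon, 2009). Apply Markov's inequality at $s=\pm2^j$ for $0\le j\le C\ell$. Outside a negligible event, $Z\le1/4$ then implies $|Y'|\lesssim\sqrt Z$. It also implies $|\log S-Y'|\le Z$. Thus $\min(1,|S-1|)\lesssim\zeta(\rho)$ outside that event.

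Splitting according to whether $S\le2$ gives
$$PG-QG\le3\,\mathbb E_Q[G\min(1,|S-1|)]+3\sum G\big(\sqrt{P^\rho}-\sqrt{Q^\rho}\big)^2.$$
The first term has the required bound. The second can only grow if $\rho$ is replaced by $\rho'\cup\rho$. Outcomes outside $E$ then contribute at most $(P+Q)(G>0,E^c)$ to the sum. An outcome $w\in E$ of $\rho'$ contributes at most
$$2\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2+2Q(w)\,H^2\big(P^\rho(\cdot\mid w),Q^\rho(\cdot\mid w)\big).$$
Sum over $w$, and use (a) and $\zeta^2\le\zeta$. ∎

**Lemma 3.** *Fix a table. Suppose each index $\theta$ has a reader $\pi_\theta$ and nonnegative cell costs defining $\zeta_\theta$. For i.i.d. $\theta,\theta'$,*
$$\mathbb E\,\zeta_\theta(\pi_\theta)\lesssim\sqrt{K\,\mathbb E\,\zeta_\theta(\pi_{\theta'})^2}.$$

*Proof.* Let $\pi_\theta$ read $n_a(\theta)$ cells of row $a$, and put $\omega(\theta)=\min_a\Pr_{\theta'}(n_a(\theta')\ge n_a(\theta))$. A union bound gives $\Pr(\omega\le x)\le Kx$.

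Write $\zeta_\theta(\pi_\theta)^2=\sum_ac_a$, where $c_a\ge0$ is at most the cost read in row $a$. Then
$$\zeta_\theta(\pi_{\theta'})^2\ge\sum_ac_a\mathbf 1\{n_a(\theta')\ge n_a(\theta)\}.$$
Averaging over $\theta'$ gives at least $\omega(\theta)\zeta_\theta(\pi_\theta)^2$. For a negligible $\eta$, discard the event $\{\omega\le\eta\}$. Conclude by Cauchy–Schwarz, using $\mathbb E[\mathbf 1\{\omega>\eta\}/\omega]\le1+K\log(1/\eta)$. ∎

## Appendix B: Proof of Proposition 1

**Step 1: Locate the best mean.** Choose $\Delta_*$ with $\sqrt{K/T}\le\Delta_*\lesssim\sqrt{K/T}$ so that every probe with $\Delta\ge\Delta_*$ takes at most $T/2$ pulls.

If $K/B<\Delta_*$, then $\sqrt{KT}\lesssim B$. In that case the UCB rule, which maximizes $\bar X_{a,n}+r_n$ at the current counts, proves the claim.

Otherwise put $\bar\Delta=\min(1,K/B)$. If $\bar\Delta<1$, run $\mathrm{Probe}(\bar\Delta)$ at cost $\tilde O(B)$. It yields an interval $J\subseteq[0,1]$ of length at most $\bar\Delta$ that contains $\mu^*$ except with negligible probability. If $\bar\Delta=1$, take $J=[0,1]$.

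Now condition on the probe data. Each posterior day law lies in $\mathcal P$. By the chain rule, the information gained afterwards is on average at most the total information. The optimal expected total gap of the remaining problem is on average at most that of the original one. Indeed, one may ignore the probe data and run an initial part of the original optimal policy.

It therefore suffices to treat the remaining problem, on a fresh table. We still call its horizon $T$ and its prior $\nu$, and we add $\{\mu^*\in J\}$ to $\mathcal G$. By Markov's inequality, we may assume that $\mathcal G^c$ is negligible on average over $\theta$.

**Step 2: Guard the optimal policies.** Along any run, let $\mathcal F_{t-1}$ be the history before pull $t$, and put $m_t=(\bar X_{A_t,n_t}-r_{n_t})^+$. On $\mathcal G$ we have $\mu_{A_t}-2r_{n_t}\le m_t\le\mu_{A_t}$.

The policy $\pi_\theta$ follows a deterministic Bayes-optimal policy for $p_\theta$. Before each pull it computes
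$$v_t=\mathbb E_{p_\theta}\big[(\mu^*-m_t)^2+\mathbf 1_{\mathcal G^c}\mid\mathcal F_{t-1}\big],$$
with $v_t=\infty$ on impossible histories. Once $v_1+\dots+v_t>\bar v$, it switches permanently to UCB, starting with that pull. Let $\tau$ be the number of pulls before the switch. In *every* environment,
$$\sum_{t\le\tau}v_t\le\bar v,\qquad\text{and on }\mathcal G,\quad\mu^*-m_t\le2r_{n_t}\ \text{ for }t>\tau.\tag{4}$$

Some $\bar v\lesssim K$ makes a switch negligible under $p_\theta$, on average over $\theta$. To see this, note that
$$v_t\le2\,\mathbb E[(\mu^*-\mu_{A_t})^2\mid\mathcal F_{t-1}]+8r_{n_t}^2+2\Pr(\mathcal G^c\mid\mathcal F_{t-1}).$$
The second terms sum to $\tilde O(K)$, and the third terms have negligible mean. The continuation of an optimal policy is optimal for the posterior. So by Lemma 1, from any history, the expected remaining sum of the first terms is at most some $v^\circ\lesssim K$. Each further increase of that sum by $2v^\circ+2$ has conditional probability at most $1/2$. Taking $\bar v$ to allow $C\ell$ such increases proves the claim.

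**Step 3: Define the policy.** Let $\mathcal D=\{2^j\Delta_*:j\ge0\}\cap(0,\bar\Delta]$ and $w_\Delta=B\Delta/(4K)$, so that $\sum_{\Delta\in\mathcal D}w_\Delta\le1/2$.

The policy $\pi$ draws $\theta'\sim\nu$. With probability $w_\Delta$, it runs $\mathrm{Probe}(\Delta)$ and then runs $\pi_{\theta'}$ from scratch until the day ends. With the remaining probability it just runs $\pi_{\theta'}$. The probes add $\tilde O(\sum_\Delta w_\Delta K/\Delta)=\tilde O(B)$ to the total gap. It remains to bound the regret of $\pi_{\theta'}$.

Draw $\theta_0,\theta_1,\theta_2$ independently from $\nu$, and write $p_i,\pi_i$ for the corresponding laws and policies. Let $\zeta_i$ use $(P,Q)=(p_i,p_2)$. Unless indicated otherwise, the table is drawn from $p_2$. Put
$$D=\mathbb E\,\zeta_1(\pi_0)^2,\qquad D_\Delta=\mathbb E\,\zeta_1(\mathrm{Probe}(\Delta))^2.$$
The information $I(\pi)$ is linear in mixtures of policies. Lemma 2(a), the triangle inequality through the $\nu$-mixture, and $H^2\le\mathrm{KL}$ therefore give
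$$D+\sum_\Delta w_\Delta D_\Delta\lesssim I(\pi).\tag{5}$$

Let $\rho=\pi_0\cup\pi_1$. Apply Lemma 3 for each fixed $(\theta_2,X)$, and then Cauchy–Schwarz. For every event $E$ determined by $(\theta_0,\theta_2,X)$, we obtain
$$\mathbb E[\mathbf 1_E\,\zeta_1(\rho)]\lesssim\sqrt{KD\Pr(E)}.\tag{6}$$

**Step 4: Subtract a baseline.** Let $\lambda$ be the projection onto $J$ of $\max_tm_t$ along $\pi_0$. On $\mathcal G$, it is at most $\mu^*$ and at least every $m_t$ along $\pi_0$.

Let $F=\sum_t(R_t-\lambda)$, where the rewards are those of $\pi_1$ on the same table. Since $\theta_0$ is independent of the other two indices, $\mathbb E\,p_1\lambda=\mathbb E\,p_2\lambda$. By symmetry and Step 2,
$$\mathbb E[V^*(p_2)-V(\pi_1,p_2)]=\mathbb E(p_1-p_2)F.$$

Along $\pi_1$, define
$$F^+=\sum_t(m_t-\lambda)^+,\qquad f_t=(\lambda-m_t)^+,\qquad\bar f_t=\mathbb E_{p_1}[f_t\mid\mathcal F_{t-1}].$$
Then $F=F_1+F_2+F_3$, where
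$$F_1=\sum_t(R_t-m_t)+\min(F^+,2T\Delta_*)-\sum_{t\le\tau}\bar f_t-\sum_{t>\tau}f_t,$$
$$F_2=\sum_{t\le\tau}(\bar f_t-f_t),\qquad F_3=(F^+-2T\Delta_*)^+.$$
All three are determined by $\rho$. For $t\le\tau$ we have $\mathbb E_{p_1}[f_t^2\mid\mathcal F_{t-1}]\le v_t$.

*The term $F_1$.* By (4), $|F_1|\lesssim\sqrt{KT}$ on $\mathcal G$. Always $|F_1|\le3T$, so truncating at the first bound has negligible effect. Rescale to $[0,1]$, and apply Lemma 2(b) and (6) with $E$ the sure event and $\rho'$ empty:
$$\mathbb E(p_1-p_2)F_1\lesssim K\sqrt{TD}.$$

*The term $F_2$.* It has mean zero under $p_1$. Given $\mathcal F_{t-1}$, the variable $f_t$ is determined by $\pi_0$ and lies in an interval of length $\bar\Delta$. Let $H_t$ be the Hellinger distance between the conditional laws, under $p_1$ and $p_2$, of what $\pi_0$ reads. Lemma 2(a) gives $\mathbb EH_t^2\le14D$. By (2) and (4),
$$\mathbb E(p_1-p_2)F_2\le\mathbb E\sum_{t\le\tau}\big(2\sqrt{v_t}\,H_t+\bar\Delta H_t^2\big)\lesssim\sqrt{KTD}+T\bar\Delta D.$$

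*The term $F_3$.* On $\mathcal G$ we have $F^+\le T(\mu^*-\lambda)\le T\bar\Delta$, and hence
$$F_3=\sum_{\Delta\in\mathcal D}2T\Delta\,G_\Delta,\qquad G_\Delta=\min\Big\{1,\Big(\frac{F^+}{2T\Delta}-1\Big)^+\Big\}.$$
Run $\mathrm{Probe}(\Delta)$ on the same table. On $\mathcal G$, $G_\Delta>0$ implies the event $E_\Delta=\{\hat\mu_\Delta-\lambda>\Delta\}$. This event is determined by $\pi_0\cup\mathrm{Probe}(\Delta)$ and does not involve $\theta_1$. Lemma 2(b) and (6) give
$$\mathbb E(p_1-p_2)G_\Delta\lesssim\sqrt{KD\Pr(E_\Delta)}+D+D_\Delta.\tag{7}$$

To bound $\Pr(E_\Delta)$, let $m_t,v_t,\tau,\mathcal F_t$ now refer to $\pi_0$. For every $t$, the event $E'_t=\{\hat\mu_\Delta-m_t>\Delta\}$ contains $E_\Delta\cap\mathcal G$, and
$$\mathbf 1_{E'_t}\le4\Delta^{-2}\big[(\mu^*-m_t)^2+\mathbf 1_{\mathcal G^c}\big].$$
For $t\le\tau$, it follows that $p_2(E'_t\mid\mathcal F_{t-1})\le8v_t/\Delta^2+2H_t'^2$. Here $H'_t$ compares the conditional laws of the probe data under $p_0$ and $p_2$, so $\mathbb EH_t'^2\le14D_\Delta$. For $t>\tau$, use the second part of (4). Summing over $t$ gives
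$$T\Pr(E_\Delta)\lesssim K/\Delta^2+TD_\Delta.$$
Substituting into (7),
$$\mathbb E(p_1-p_2)F_3\lesssim K\sqrt{TD}+\sum_{\Delta\in\mathcal D}T\Delta\,(KD+D_\Delta).$$

**Step 5: Collect the terms.** We have $T\bar\Delta\le KT/B$, $T\Delta=4w_\Delta KT/B$ and $K\sqrt{TD}\le B+K^2TD/B$. By (5), the total is $\tilde O\big(B+K^2T\,I(\pi)/B\big)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 One Article at One Price

The *profit* of a stopping time $\tau'$ at price $\lambda$ is
$$\mathbb E\sum_{n<\tau'}\beta^n(X_{n+1}-\lambda)=\mathbb E\sum_{n<\tau'}\beta^n(\mu-\lambda),$$
computed under the true law. Write $u_n,g_n,m_n,J_n$ for the quantities of Algorithm 2 at $x_n$. Put $G_n=\sum_{i\le n}g_i$ and $\tau=\tau(\lambda)=\min\{n:G_n>\xi\}$. The loss incurred before $\tau$ is
$$\kappa=\mathbb E\sum_{n<\tau}\beta^n\,\mathrm{KL}\big(p(\cdot\mid x_n)\,\|\,q(\cdot\mid x_n)\big).$$

**Lemma 4.** *The profit of $\tau$ is within $\tilde O(b+T\kappa/b)$ of the optimal profit.*

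*Proof.* Write $J_n=[j_n^-,j_n^+]$ and $u_n^\pm=T(j_n^\pm-\lambda)^+$. The intervals are nested, so both $u_n$ and $u_{n+1}$ lie in $[u_n^-,u_n^+]$. This interval has length $W_n\le2Tr_n$.

Call step $n$ *live* if $j_n^+>\lambda$. The live steps form an initial segment, on which $g_n\le(\lambda-m_n)^+\le2r_n$. At all other steps $W_n=0$. Also, $\sum_n\beta^n\Pr(\mu\notin J_n)$ is negligible.

*The comparator.* Let $\Sigma_n=\sum_{i\le n}2r_i$, and let $n_0$ be the first $n$ with $\Sigma_n>b$. Given any stopping time $\tau'$, let $\tau^*$ be the smaller of $\max(\tau',n_0)$ and the first non-live step. This change loses at most $b$ in profit. Indeed, when $\mu\in J_n$, a live step earns at least $-2r_n$ and a non-live step earns at most zero.

Let $\mathcal S=\{n:\min(\tau,\tau^*)\le n<\max(\tau,\tau^*)\}$. Write $\langle z\rangle=\mathbb E\sum_{n\in\mathcal S}\beta^nz_n$ and $\bar G_n=\max(b,G_n)$. Since $\xi\ge b$, both rules continue at every live step before $n_0$. So live steps in $\mathcal S$ have $\bar G_n\le\Sigma_n$. As $\Sigma_nr_n\lesssim1$,
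$$\bar G_nW_n\lesssim T\quad\text{for }n\in\mathcal S.\tag{8}$$

*The profit difference.* Let $p_n,q_n$ denote expectation over the next reward under the truth and the model. Put $d_n=(p_n-q_n)u_{n+1}$ and $e_n=p_nX_{n+1}-m_n$. The Bellman equation reads
$$u_n-g_n=m_n-\lambda+\beta q_nu_{n+1}.\tag{9}$$
By telescoping, any stopping time $\tau''$ has profit
$$u_0-\mathbb E\beta^{\tau''}u_{\tau''}+\mathbb E\sum_{n<\tau''}\beta^n(e_n+\beta d_n-g_n).$$
Define
$$A=b+\mathbb E\sum_{n<\tau}\beta^ng_n,\qquad A^*=\mathbb E\beta^{\tau^*}u_{\tau^*}+\mathbb E\sum_{n<\tau^*}\beta^ng_n,\qquad Y=\langle|d|+|e|\rangle.$$
Then $A\le b+\mathbb E\min(\xi,T)\lesssim b$. When $\tau$ is finite, $g_\tau>0$ and so $u_\tau=0$. Hence
$$\mathrm{profit}(\tau^*)-\mathrm{profit}(\tau)\le A-A^*+Y.\tag{10}$$

Let $h_n$ be the Hellinger distance between the two next-reward laws. We have $\sum_{n\ge i}\beta^n(r_n^2+1/T)\lesssim\beta^i$ and $\Pr(n<\tau\mid X)=b/\bar G_n$. These give, respectively,
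$$\langle\bar G\,(r^2+1/T)\rangle\lesssim A+A^*,\qquad\langle h^2/\bar G\rangle\le\kappa/b.\tag{11}$$

*The variance.* Let $\sigma_n^2$ be the true conditional variance of $u_{n+1}$. We use the variance bound of Bhatia and Davis (2000) as a potential:
$$\Psi_n=(u_n-u_n^-)(u_n^+-u_n)\in[0,W_nu_n].$$
At a live step, $q_nu_{n+1}/T$ and $m_n-\lambda$ both lie in $J_n-\lambda$. So (9) gives $|q_nu_{n+1}-u_n|\le4r_n$.

The quadratic $z\mapsto(z-u_n^-)(u_n^+-z)$ is $W_n$-Lipschitz on $[u_n^-,u_n^+]$. By nesting, its value at $u_{n+1}$ is at least $\Psi_{n+1}$. Therefore
$$\sigma_n^2\le\Psi_n-p_n\Psi_{n+1}+8Tr_n^2+W_n|d_n|.$$
At non-live steps this holds trivially.

Multiply by $\beta^n\bar G_n/T$ and sum over $\mathcal S$. If $g_{n+1}>0$ then $\Psi_{n+1}=0$, so $\bar G_n\Psi_{n+1}=\bar G_{n+1}\Psi_{n+1}$. The potential terms thus telescope, in expectation, to at most their value at the first step of $\mathcal S$. By (8) and $u_\tau=0$, that value has expectation $\tilde O(A^*)$. Using (8) and (11) for the other terms,
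$$\langle\bar G(\sigma^2+1)/T\rangle\lesssim A+A^*+Y.\tag{12}$$

*Conclusion.* By (2), $|d_n|\le2\sigma_nh_n+W_nh_n^2$. Also $|e_n|\le h_n+\Pr(\mu\notin J_n\mid x_n)$. Cauchy–Schwarz with (8), (11) and (12) gives
$$Y\lesssim\sqrt{(A+A^*+Y)\,T\kappa/b}+T\kappa/b.$$
Since $Y$ is finite, the AM–GM inequality yields $Y\le A+A^*+\tilde O(T\kappa/b)$. Substitute this into (10). ∎

### C.2 Combining the Articles

Let $\Gamma_a(\lambda)$ be the optimal profit of article $a$ under the true law. It is convex, nonincreasing and $T$-Lipschitz, with $\Gamma_a(1)=0$. So we can write $1+\Gamma_a'(\lambda)/T=e^{-t_a(\lambda)}$ with $t_a\in[0,\infty]$ nonincreasing. The formula of Whittle (1980) for the optimal value of a discounted bandit with independent arms states that
$$V^*/T=\int_0^1\big(1-e^{-\sum_at_a(\lambda)}\big)\,d\lambda.$$

Let $\psi_a(s)$ be the length of $\{\lambda\in[0,1]:t_a(\lambda)>s\}$, and let $C^*(t)=\int_0^1\min\{t,\sum_at_a(\lambda)\}\,d\lambda$. Fubini's theorem gives
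$$\frac{\Gamma_a(\lambda)}T=\int_0^\infty e^{-s}(\psi_a-\lambda)^+ds,\qquad\frac{V^*}T=\int_0^\infty e^{-t}\,dC^*(t),$$
and, for every $\lambda\in[0,1]$,
$$C^*(t)\le\lambda t+\sum_a\int_0^t(\psi_a-\lambda)^+ds.\tag{13}$$

**The Algorithm as a Path.** Algorithm 2 proceeds in stages. It visits the prices in decreasing order, and at price $\lambda$ it advances each article in turn to $\tau_a(\lambda)$. For the current stopping time $\tau$ of article $a$, put
$$e^{-s_a}=\mathbb E\beta^\tau,\qquad y_a=\frac1T\,\mathbb E\sum_{n<\tau}\beta^nX_{a,n+1},$$
and let $\kappa_a$ be the loss incurred before it.

Within each stage, interpolate by randomizing between the old and new stopping times. Parametrize the resulting continuous path by $t=\sum_as_a$. This parameter runs over $[0,\infty)$, because $\tau_1(0)=\infty$. Let $\Phi_a=e^{-(t-s_a)}$ be the expected discount caused by the other articles. By independence, the algorithm's value $V$ and its expected excess loss $L_a$ on article $a$ satisfy
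$$V/T=\sum_a\int\Phi_a\,dy_a,\qquad L_a=\int\Phi_a\,d\kappa_a\ge\Phi_a(t)\kappa_a(t).$$

At the current price $\lambda$, the profit of article $a$'s current rule falls short of the optimum by $T(\alpha_a+f_a)$, where
$$\alpha_a=\int_0^{s_a}e^{-s}\psi_a\,ds-y_a,$$
$$f_a=\int_0^{s_a}e^{-s}(\lambda-\psi_a)^+ds+\int_{s_a}^\infty e^{-s}(\psi_a-\lambda)^+ds.$$
This identity holds at every price. At the price $\psi_a(s_a)$ we have $f_a=0$, which shows that $\alpha_a\ge0$.

The current rule is a mixture of $\tau_a(\lambda)$ and $\tau_a(\lambda+1/M)$. At $\lambda=1$ the latter is read as $0$, which is optimal there. Since $T/M\le b$, Lemma 4 gives, along the whole path,
$$\Phi_a(\alpha_a+f_a)\le\eta_a\quad\text{for a constant }\eta_a\lesssim b/T+L_a/b.\tag{14}$$

**Comparison with the Optimum.** Put $C(t)=\sum_a\int_0^{s_a}\psi_a\,ds$, and let $\bar t$ be a large constant multiple of $\ell$. Integration by parts and (14) give $\int_0^{\bar t}\Phi_a\,d\alpha_a\le(1+\bar t)\eta_a$. Rewards are nonnegative, so
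$$V/T\ge\int_0^{\bar t}e^{-t}\,dC(t)-(1+\bar t)\sum_a\eta_a.$$

By (13) at the current price,
$$C^*(t)-C(t)\le\sum_a\Big[\int_0^{s_a}(\lambda-\psi_a)^+ds+\int_{s_a}^t(\psi_a-\lambda)^+ds\Big]\le(1+t)\sum_ae^{s_a}f_a.$$
The last step uses $\int_0^tk\le(1+t)\int_0^\infty e^{-s}k(s)\,ds$ for nonincreasing $k\ge0$. It suffices to check this for $k=\mathbf 1_{[0,x]}$, where it follows from $1-e^{-x}\ge x/(1+x)$.

By (14), therefore, $e^{-t}(C^*(t)-C(t))\le(1+t)\sum_a\eta_a$. One more integration by parts gives
$$V^*-V\le Te^{-\bar t}+2(1+\bar t)^2\,T\sum_a\eta_a\lesssim Kb+\frac Tb\sum_aL_a.$$
Substituting $b=B/K$ and summing over days proves Theorem 2. ∎
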